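# Asynchronous Certainty-Equivalence MPC: A Short Proof of the Stability and Competitive-Ratio Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Alan, Shi, and De Schutter gave a stability condition and a competitive-ratio bound for certainty-equivalence model predictive control (CE-MPC) with irregular feedback. They assume Lipschitz dynamics, a Lipschitz mismatch vanishing at the origin, quadratic costs, and cost-controllability and terminal-cost inequalities on a region of attraction. This paper gives a short, self-contained proof of their theorem, with constants no larger than theirs. It uses two elementary lemmas and the triangle inequality. Like the original proof, it needs certain trajectories to stay in the region of attraction. We state this tacit condition and show that the theorem fails without it. We also prove that it follows from the other hypotheses whenever the region contains a neighborhood of the origin.

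**Index Terms:** Nonlinear model predictive control, asynchronous feedback, model mismatch, performance analysis.

## I. Introduction

Model predictive control (MPC) computes a whole input sequence at each update. When computation or communication is scarce, several of these inputs are applied before the next update. A certainty-equivalence controller computes them from an imperfect model, so prediction errors accumulate between updates. The horizon, the update intervals, and the model error must therefore be analyzed together.

For exact models, performance estimates with geometric dependence on the horizon go back to [1], [2]. Linear programming gives sharp estimates for varying control horizons [3] and for general terminal costs [4]. Perturbed multi-step schemes are studied in [5]. For CE-MPC updated at every step, competitive ratios appear in [6], and bounds uniform in the horizon appear in [7].

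Liu, Alan, Shi, and De Schutter [8, Theorem 2] treat irregular updates, a terminal cost, and time-varying mismatch together. We know of no other proof of their theorem. Theirs uses six lemmas, three perturbation propositions, and a nominal theorem. It then transfers cost controllability to the plant and appeals to an argument from [4]. This paper asks how much of that structure is needed, and makes three contributions:

1. We prove [8, Theorem 2] from two short lemmas, under its Lipschitz, cost-controllability, and terminal-cost assumptions and its tacit domain condition (Assumptions 1–4). The main observation is that one scalar inequality gives both the decrease of the value function and its comparison with the optimal cost of the plant.
2. Under the same assumptions, the proof gives a stability index and a competitive ratio that are no larger than those of [8].
3. We show that the domain condition cannot be dropped. It follows from the other hypotheses if the origin is interior to the region of attraction, so in that case the theorem holds as printed.

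Several ingredients are known. The candidate inputs for the nominal step are those of [3, Lemma 3.3] and [8]. The triangle inequality is applied to the square root of an MPC cost in [9] and [10, Lemma 6]. The split into nominal decrease and perturbation follows [8], and our Lemma 2 condenses its Lemmas 1, 2, and 5. Everything we use is proved below.

Sections II and III give the setting and the statement to be proved. Sections IV and V contain the analysis, Section VI examines the domain condition, and Section VII concludes. The proof of the main theorem is completed in Appendices A and B.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. The extreme eigenvalues of $Q\succ0$ are $\underline\lambda_Q$ and $\overline\lambda_Q$. A sum $\sum_{i<k}$ starts at $i=0$, and empty sums are zero.

### B. System Description & Optimal Control

The plant is

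$$x_{t+1}=f_t^*(x_t,u_t)=f(x_t,u_t)+\Delta f_t(x_t,u_t),\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t$ in a closed set $\mathcal U$. The controller knows only $f$.

**Assumption 1.** The origin is interior to $\mathcal U$, and $f(0,0)=\Delta f_t(0,0)=0$. There are $L>0$ and $0\le\varepsilon\le\bar\varepsilon$ such that, for all times, states, and admissible inputs,

$$\|f(x,u)-f(x',u)\|\le L\|x-x'\|,$$

$$\|\Delta f_t(x,u)-\Delta f_t(x',u')\|\le\varepsilon(\|x-x'\|+\|u-u'\|).$$

In [8], $\varepsilon$ and $\bar\varepsilon$ are written $L_{\Delta f}(\varepsilon_f)$ and $\bar L_{\Delta f}$. Each $f_t^*$ is Lipschitz in the state with constant $\bar L=L+\bar\varepsilon$, and $\|\Delta f_t(x,u)\|\le\varepsilon(\|x\|+\|u\|)$.

Given $P\succeq Q\succ0$ and $R\succ0$, put

$$\ell(x,u)=\|x\|_Q^2+\|u\|_R^2,\qquad \ell^\star(x)=\|x\|_Q^2,\qquad \ell_{\mathrm T}(x)=\|x\|_P^2.$$

Let $V_\infty^*(x_0)$ be the infimum of $\sum_{t\ge0}\ell(x_t,u_t)$ subject to (1). The region of attraction is $\mathcal X_{\mathrm{ROA}}=\{V_\infty^*<\infty\}$. As in [8], the infimum is assumed to be attained there. We call a minimizer $(x_t^*,u_t^*)$ the *oracle trajectory*.

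### C. Asynchronous Model Predictive Control

For arbitrary sequences $z=(z_0,\dots,z_N)$ and $u=(u_0,\dots,u_{N-1})$, let

$$J_N(z,u)=\sum_{k<N}\ell(z_k,u_k)+\ell_{\mathrm T}(z_N).$$

The nominal value $V_N(x)$ is the infimum of $J_N$ subject to $z_0=x$, $z_{k+1}=f(z_k,u_k)$, and $u_k\in\mathcal U$. In particular, $V_0=\ell_{\mathrm T}$. As in [8], the problem with the controller's horizon $N$ is assumed to have a minimizer at every state.

Fix $1\le M\le N-1$. The update times $0=t_1<t_2<\cdots$ are arbitrary subject to $m_j=t_{j+1}-t_j\le M$. At time $t_j$, the controller computes a minimizer $(\xi,\nu)$ with $\xi_0=x_{t_j}$ and applies $\nu_0,\dots,\nu_{m_j-1}$ to (1).

## III. Problem Formulation

The next two assumptions are those of [8].

**Assumption 2 (Cost Controllability).** There are constants $0<\gamma_i\le\bar\gamma$ such that

$$V_i(x)\le(1+\gamma_i)\ell^\star(x),\qquad i\ge1,\quad x\in\mathcal X_{\mathrm{ROA}}.\tag{2}$$

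**Assumption 3 (Terminal Cost).** There is $\kappa\ge0$ such that

$$\min_{u\in\mathcal U}\{\ell(x,u)+\ell_{\mathrm T}(f(x,u))\}\le(1+\kappa)\ell^\star(x),\qquad x\in\mathcal X_{\mathrm{ROA}}.\tag{3}$$

The proof in [8] applies these inequalities at sampled states, at predicted states, and along an extension of the prediction. Its last step imports an argument from [4], where cost controllability is global. It does not check that the states involved lie in $\mathcal X_{\mathrm{ROA}}$. We make this requirement explicit and return to it in Section VI.

**Assumption 4 (Domain Condition).** For each $x_0\in\mathcal X_{\mathrm{ROA}}$, the set $\mathcal X_{\mathrm{ROA}}$ contains:

- the states $\xi_0$ and $\xi_{m_j},\dots,\xi_N$ of the prediction at each $t_j$;
- the first $m_j-1$ nominal successors of that $\xi_N$ under a minimizer in (3);
- the oracle states $x_0^*,\dots,x_{N-1}^*$.

The closed-loop cost is $\mathcal J(x_0)=\sum_{t\ge0}\ell(x_t,u_t)$, as in the proofs of [8]. The definition displayed there has $x_{t+1}$ in place of $x_t$. That sum is smaller by $\ell^\star(x_0)$, so our bounds cover it too.

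To state the result of [8], put

$$K=(1+\kappa)^M,\qquad r=\frac{\bar\gamma}{1+\bar\gamma},\qquad \chi=\frac{\overline\lambda_P}{\underline\lambda_Q},\qquad \mu=\frac2{\underline\lambda_Q}+\frac2{\underline\lambda_R},$$

$$\zeta_k=\mu\sum_{i<k}L^{2i},\qquad \bar\zeta_k=\mu\sum_{i<k}\bar L^{2i},\qquad \sigma=\overline\lambda_Q\sum_{k<N}L^{2k}+\overline\lambda_PL^{2N},$$

$$a=\varepsilon(\sigma\bar\zeta_M)^{1/2},\qquad b=\varepsilon\Big(\overline\lambda_Q\sum_{k<N}\zeta_k+\overline\lambda_P\zeta_N\Big)^{1/2},\qquad c=\varepsilon\Big(\overline\lambda_Q\sum_{k<M}\bar\zeta_k\Big)^{1/2}.$$

Define $\tilde a\ge a$, $\tilde b\ge b$, and $\tilde c\ge c$ by the same formulas, with $\overline\lambda_Q$ and $\overline\lambda_P$ replaced by $\overline\lambda_Q^2/\underline\lambda_Q$ and $\overline\lambda_P^2/\underline\lambda_P$, also inside $\sigma$. The constants of [8] are then

$$\delta=\frac{(1+\bar\gamma)\gamma_N(K-1)}{1+\bar\gamma+(N-M)K},\qquad \rho=\delta+2\tilde a\sqrt{\gamma_N+\delta}+a^2,$$

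$$\beta_N=2\tilde b+b^2,\qquad \theta_M=2\tilde c+c^2,$$

$$\mathcal R=\frac{(1+\theta_M)\,(1+\min\{\bar\gamma,\beta_N\})\,(1+\chi r_*^N)}{1-\rho}.\tag{4}$$

Here $r_*=\bar\gamma^*/(1+\bar\gamma^*)$ with $\bar\gamma^*=\bar\gamma+(1+\bar\gamma)\beta_\infty$. If $\varepsilon>0$, then $\beta_\infty=\infty$, because $\zeta_k\ge\mu$ for $k\ge1$, and we read $r_*$ as $1$. We use only the inequality $r_*\ge r$.

Theorem 2 of [8] asserts that $\rho<1$ implies asymptotic stability and $\mathcal J\le\mathcal R V_\infty^*$.

## IV. Analysis of Nominal Asynchronous Model Predictive Control

A value function can be bounded by following a reference trajectory for a while and then switching to a good nominal input. Each switching time gives one bound. The following lemma combines them.

**Lemma 1 (Switching).** *Let $C\ge1$, let $h_0,\dots,h_p\ge0$, and put $s_k=\sum_{i<k}h_i$. Suppose that*

$$v\le s_k+(1+\bar\gamma)h_k\quad(0\le k<p),\qquad v\le s_p+Ch_p.\tag{5}$$

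*Then*

$$v\le(1+\omega_p(C))\,s_{p+1},\qquad\text{where}\quad \omega_p(C)=\frac{C-1}{1+C(r^{-p}-1)}.$$

The denominator is at least $r^{-p}$. By Bernoulli's inequality, it is also at least $1+Cp/\bar\gamma$. Hence

$$\omega_N(\chi)\le(\chi-1)r^N,\qquad \hat\delta:=\gamma_N\,\omega_{N-M}(K)\le\delta.\tag{6}$$

The first application takes the tail of the prediction as the reference.

**Proposition 1 (Nominal Decrease).** *Let Assumptions 1–4 hold and let $x_0\in\mathcal X_{\mathrm{ROA}}$. For the prediction $(\xi,\nu)$ at time $t_j$, put $m=m_j$, $S=\sum_{k<m}\ell(\xi_k,\nu_k)$, and $W=V_N(\xi_0)-S$. Then*

$$W\le\gamma_NS,\qquad V_N(\xi_m)\le W+\hat\delta S.\tag{7}$$

Both proofs are in Appendix A. For fixed $M$, the index $\hat\delta$ decays geometrically in $N$. For $M=1$ and $\gamma_i\equiv\bar\gamma$, the margin $1-\hat\delta$ equals the one obtained by linear programming in [4, Theorem 7].

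## V. Stability & Performance Analysis Under Plant-Model Mismatch

### A. Perturbation Analysis

The mismatch enters through one estimate for two state sequences with a common input.

**Lemma 2 (Error Propagation).** *Let $\Lambda\ge0$ and $y_0=z_0$. If*

$$\|y_{i+1}-z_{i+1}\|\le\Lambda\|y_i-z_i\|+\varepsilon(\|z_i\|+\|u_i\|)\qquad(0\le i<k),\tag{8}$$

*then*

$$\|y_k-z_k\|^2\le\varepsilon^2\mu\Big(\sum_{i<k}\Lambda^{2i}\Big)\sum_{i<k}\ell(z_i,u_i).$$

To pass from states to costs, note that $\sqrt{J_N}$ is a norm in $(z,u)$. Since $(y,u)=(z,u)+(y-z,0)$,

$$\sqrt{J_N(y,u)}\le\sqrt{J_N(z,u)}+\Big(\overline\lambda_Q\sum_{k<N}\|y_k-z_k\|^2+\overline\lambda_P\|y_N-z_N\|^2\Big)^{1/2}.\tag{9}$$

The same holds for any horizon with the terminal terms omitted. Two nominal trajectories with a common input satisfy $\|y_k-z_k\|\le L^k\|y_0-z_0\|$. Taking the infimum over inputs in (9) therefore gives

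$$\sqrt{V_N(y_0)}\le\sqrt{V_N(z_0)}+\sqrt\sigma\,\|y_0-z_0\|\qquad\text{for all }y_0,z_0\in\mathbb R^n.\tag{10}$$

### B. Competitive-Ratio Performance Bound

**Theorem 1 (Stability and Performance).** *Let Assumptions 1–4 hold, and suppose that*

$$\hat\rho:=\hat\delta+2a\sqrt{\gamma_N+\hat\delta}+a^2<1.$$

*Then:*

*(i) The closed loop is asymptotically stable at the origin for initial states in $\mathcal X_{\mathrm{ROA}}$.*

*(ii) Every $x_0\in\mathcal X_{\mathrm{ROA}}$ satisfies $\mathcal J(x_0)\le\hat{\mathcal R}\,V_\infty^*(x_0)$, where*

$$\hat{\mathcal R}=\frac{(1+c)^2}{1-\hat\rho}\,\min\Big\{1+\gamma_N,\ (1+b)^2\big(1+(\chi-1)r^N\big)\Big\}.\tag{11}$$

*Moreover, the condition $\rho<1$ of [8] implies $\hat\rho\le\rho<1$ and $\hat{\mathcal R}\le\mathcal R$.*

The proof is in Appendix B. The last sentence gives [8, Theorem 2] with its original constants. Setting $\varepsilon=0$ gives the nominal result [8, Theorem 1].

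### C. Analysis Pipeline

The proof applies each lemma once to the prediction and once to the oracle trajectory. The table shows what this replaces.

| Task | In [8] | Here |
|---|---|---|
| Nominal decrease | Two cases with a tuned threshold, and a monotonicity lemma | Lemma 1 with $C=K$ |
| Cost perturbation | Three propositions, each estimating quadratic and cross terms | Lemma 2 and the triangle inequality (9) |
| Comparison with the oracle | MPC value function of the plant, a reversed perturbation bound, its limit as $N\to\infty$, and an argument from [4] | Lemma 1 with $C=\chi$ |

The last simplification is possible because Lemma 1 requires no optimality of the reference. The reference can therefore be a trajectory of the plant while the continuations are nominal. Cost controllability of the plant is never needed, which is why $\beta_\infty$ does not appear in (11).

## VI. Example and the Domain Condition

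Assumption 4 cannot be removed from Theorem 1 or from [8, Theorem 2]. Take $\varepsilon=0$, $\mathcal U=[-1,1]$, $Q=P=I_2$, $R=1$, and

$$f(x,u)=\begin{bmatrix}\tfrac12x^{(1)}+u\\ |x^{(2)}|+u^2\end{bmatrix}.$$

Assumption 1 holds with $L=1$. Since $|x^{(2)}|$ never decreases, a finite cost requires $x_0^{(2)}=0$ and $u\equiv0$. Thus $\mathcal X_{\mathrm{ROA}}=\{x^{(2)}=0\}$. On this set, the zero input verifies Assumptions 2 and 3 with $\gamma_i=\bar\gamma=1/3$ and $\kappa=1/4$. For $N=2$ and $M=1$, this gives $\rho=4/93<1$.

Now let $x_0=(w,0)$ with $0<|w|\le1$. Every prediction with $\nu_0=0$ costs at least $\frac54w^2$. The input $(-w/4,0)$ costs $\frac{73}{64}w^2+\frac1{128}w^4$, which is less. The controller therefore chooses $\nu_0\ne0$, and $x_t^{(2)}\ge\nu_0^2>0$ for all $t\ge1$. The state does not tend to zero and $\mathcal J(x_0)=\infty$, although $V_\infty^*(x_0)=\frac43w^2$.

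Such a failure requires the origin to lie on the boundary of $\mathcal X_{\mathrm{ROA}}$.

**Proposition 2 (Domain Condition).** *Let Assumptions 1–3 hold with $\hat\rho<1$. If the origin is interior to $\mathcal X_{\mathrm{ROA}}$, then $\mathcal X_{\mathrm{ROA}}=\mathbb R^n$. In particular, Assumption 4 holds.*

The proof is in Appendix C. It is not used in the proof of Theorem 1.

## VII. Conclusions and Future Work

Under Assumptions 1–4, the guarantees of [8] follow from a scalar recursion, an error propagation estimate, and the triangle inequality. The constants $a$ and $b$ still depend on the horizon. It would be useful to combine this argument with the horizon-uniform estimates of [7].

## Appendix A: Details of Section IV

*Proof of Lemma 1.* Put $d_k=v-s_k$, so that $d_0=v$ and $d_{k+1}=d_k-h_k$. By (5), $d_{k+1}\le rd_k$ for $k<p$, and $d_{p+1}\le(1-1/C)d_p$. Hence

$$v-s_{p+1}\le(1-1/C)\,r^p\,v.$$

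Solving for $v$ gives the claim. ∎

*Proof of Proposition 1.* By (2), $S+W\le(1+\gamma_N)\ell^\star(\xi_0)\le(1+\gamma_N)S$, which is the first inequality.

For $m\le k\le N$, following the prediction from $\xi_m$ to $\xi_k$ and then optimizing gives

$$V_N(\xi_m)\le\sum_{i=m}^{k-1}\ell(\xi_i,\nu_i)+V_{N-k+m}(\xi_k).\tag{12}$$

For $k<N$, the last term is at most $(1+\bar\gamma)\ell(\xi_k,\nu_k)$ by (2).

For $k=N$, it is at most $(1+\kappa)^m\ell_{\mathrm T}(\xi_N)\le K\ell_{\mathrm T}(\xi_N)$. To see this, extend the prediction from $\xi_N$ by $m$ minimizers of (3). Since $\ell^\star\le\ell_{\mathrm T}$, each extension replaces the current terminal cost by at most $1+\kappa$ times itself. It thus multiplies the total cost from $\xi_N$ by at most $1+\kappa$.

Apply Lemma 1 with $v=V_N(\xi_m)$, $C=K$, $p=N-m$, and the numbers

$$\ell(\xi_m,\nu_m),\ \dots,\ \ell(\xi_{N-1},\nu_{N-1}),\ \ell_{\mathrm T}(\xi_N),\tag{13}$$

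whose sum is $W$. Since $\omega_p$ is nonincreasing in $p$, we obtain $V_N(\xi_m)\le W+\omega_{N-M}(K)W\le W+\hat\delta S$. ∎

## Appendix B: Details of Section V

### A. Auxiliary Lemma

*Proof of Lemma 2.* We have $(\|z\|+\|u\|)^2\le2\|z\|^2+2\|u\|^2\le\mu\,\ell(z,u)$. Iterating (8) therefore gives

$$\|y_k-z_k\|\le\varepsilon\sqrt\mu\sum_{i<k}\Lambda^{k-1-i}\sqrt{\ell(z_i,u_i)}.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

### B. Proof of Theorem 1

*Step 1: The closed loop.* Fix $j$ and use the notation of Proposition 1. For $k<m$ and $t=t_j+k$,

$$x_{t+1}-\xi_{k+1}=f_t^*(x_t,\nu_k)-f_t^*(\xi_k,\nu_k)+\Delta f_t(\xi_k,\nu_k).$$

Lemma 2 thus applies with $z=\xi$ and $\Lambda=\bar L$. It gives $\|x_{t_j+k}-\xi_k\|^2\le\varepsilon^2\bar\zeta_kS$ for $k\le m$. By (9) without terminal terms,

$$\sum_{k<m}\ell(x_{t_j+k},\nu_k)\le(1+c)^2S.\tag{14}$$

By (10) and both inequalities in (7),

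$$V_N(x_{t_{j+1}})\le\Big(\sqrt{W+\hat\delta S}+a\sqrt S\Big)^2\le W+\hat\rho S=V_N(x_{t_j})-(1-\hat\rho)S.\tag{15}$$

Combining (14) with (15) and summing over $j$ yields

$$\mathcal J(x_0)\le\frac{(1+c)^2}{1-\hat\rho}\,V_N(x_0)\le\frac{(1+c)^2}{1-\hat\rho}\,(1+\gamma_N)\|x_0\|_Q^2.\tag{16}$$

Since $\sum_t\|x_t\|_Q^2\le\mathcal J(x_0)$, every $\|x_t\|$ is bounded by a fixed multiple of $\|x_0\|$, and $x_t\to0$. This proves (i). Since $\|x_0\|_Q^2\le V_\infty^*(x_0)$, it also proves (ii) for the first entry of the minimum in (11).

*Step 2: The oracle.* Put $h_i=\ell(x_i^*,u_i^*)$ and $s_k=\sum_{i<k}h_i$, and fix $0\le k\le N$. Let $(z,u)$ follow the oracle trajectory for $k$ steps, and then the nominal model for $N-k$ steps with arbitrary admissible inputs. Let $y$ be the nominal response to $u$ from $x_0$.

Each difference $z_{i+1}-f(z_i,u_i)$ is either $\Delta f_i(z_i,u_i)$ or zero. Lemma 2 thus applies with $\Lambda=L$ and gives $\|y_i-z_i\|^2\le\varepsilon^2\zeta_iJ_N(z,u)$ for $i\le N$. By (9),

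$$V_N(x_0)\le J_N(y,u)\le(1+b)^2J_N(z,u).$$

Taking the infimum over the last $N-k$ inputs gives

$$v:=\frac{V_N(x_0)}{(1+b)^2}\le s_k+V_{N-k}(x_k^*).$$

For $k<N$, the last term is at most $(1+\bar\gamma)h_k$ by (2). For $k=N$, it is $\ell_{\mathrm T}(x_N^*)\le\chi h_N$. Apply Lemma 1 with $p=N$ and $C=\chi\ge1$. By (6) and $s_{N+1}\le V_\infty^*(x_0)$,

$$V_N(x_0)\le(1+b)^2\big(1+(\chi-1)r^N\big)V_\infty^*(x_0).$$

Together with the first inequality in (16), this completes (ii).

*Step 3: The constants.* From $\hat\delta\le\delta$ and $a\le\tilde a$, we get $\hat\rho\le\rho$. We also have $(1+b)^2\le1+\beta_N$, $(1+c)^2\le1+\theta_M$, $\gamma_N\le\bar\gamma$, and $r\le r_*$. The minimum in (11) is therefore at most $(1+\min\{\bar\gamma,\beta_N\})(1+\chi r_*^N)$. Comparing with (4) gives $\hat{\mathcal R}\le\mathcal R$ whenever $\rho<1$. ∎

## Appendix C: Details of Section VI

We localize to a sublevel set, a standard device in MPC (see [11] and [4, Remark 1]).

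*Proof of Proposition 2.* Since $\hat\rho$ is nondecreasing in $M$ and $\mathcal X_{\mathrm{ROA}}$ does not depend on $M$, we may take $M=1$. Suppose that $\mathcal X_{\mathrm{ROA}}\ne\mathbb R^n$, and put

$$e=\inf\{\ell^\star(x):x\notin\mathcal X_{\mathrm{ROA}}\}\in(0,\infty),\qquad E=\{\ell^\star\le e\}.$$

The interior of $E$ lies in $\mathcal X_{\mathrm{ROA}}$. Every $V_i$ is continuous, by (10) for horizon $i$. Hence (2) and $V_1\le(1+\kappa)\ell^\star$ hold on all of $E$.

If $\kappa\le1$, a minimizer in (3) satisfies $\|u\|_R^2+\ell_{\mathrm T}(f(x,u))\le\ell^\star(x)$, so it keeps the interior of $E$ invariant. Iterating it and using continuity gives

$$V_i\le(1+i)\ell^\star\quad\text{on }E.\tag{17}$$

In this case we replace $\gamma_N$ by $\min\{\gamma_N,N\}$, which does not increase $\hat\rho$.

We claim that (7) holds with $m=1$ at every $x$ in the set $\Omega=\{V_N\le(1+\gamma_N)e\}\supseteq E$. Let $(\xi,\nu)$ be optimal at $x$, and put $e_x=\min\{e,\ell^\star(x)\}\le S$. Then $V_N(x)\le(1+\gamma_N)e_x$, so $W\le\gamma_Ne_x$. Define

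$$v=\min\{V_N(\xi_1),\ (1+\bar\gamma)e,\ W+\kappa\,\ell_{\mathrm T}(\xi_N)\}.$$

Lemma 1 applies to $v$ and the numbers (13), with $C=1+\kappa$. The hypothesis at a state $\xi_k$ with $k<N$ follows from (12) if $\xi_k\in E$, and from the second entry otherwise. The terminal hypothesis follows from the third entry. Thus

$$v\le W+\hat\delta e_x<W+e\le(1+\bar\gamma)e,$$

so $v$ is not the second entry. There are three cases.

- If $\xi_N\in E$, then (12) with $k=N$ shows that the first entry is at most the third.
- If $\xi_N\notin E$ and $\kappa>1$, then the third entry exceeds $W+e>v$.
- The case $\xi_N\notin E$ and $\kappa\le1$ cannot occur. Indeed, $V_N(x)\le(1+N)e$ forces some $\xi_k$ to lie in $E$. For the last such $k$, optimality of the tail gives $V_{N-k}(\xi_k)>\ell^\star(\xi_k)+(N-k)e$, contrary to (17).

Hence $v=V_N(\xi_1)$, which proves the claim.

Inequalities (14) and (15) use only (7) and Assumption 1. The closed loop with $M=1$ therefore keeps $\Omega$ invariant. It has finite cost from every point of $\Omega$ and every starting time.

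In particular, each $x\in E$ is steered from time $0$ into the interior of $E$ by a finite input sequence. By continuity, the same inputs steer a neighborhood of $x$ into $E$, from where a finite cost is attainable. The compact set $E$ thus lies in the interior of $\mathcal X_{\mathrm{ROA}}$, contradicting the definition of $e$. ∎
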